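# Learning Piecewise Linear Multi-Index Models: The Exponent Is a Fibonacci Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Single index models with a monotone Lipschitz link can be learned in polynomial time under every bounded input distribution, provided that the conditional mean follows the model (Kalai and Sastry, 2009; Kakade, Kalai, Kanade and Shamir, 2011). We determine the cost of each further index. Suppose that $k$ linear predictors are combined by an unknown continuous piecewise linear function with a bounded number of pieces, and that an unknown monotone link is applied to the result. This includes all ReLU networks of fixed size. We show that a parameter-free kernel algorithm reaches excess squared error $\epsilon$ in time
$$d\cdot\exp\big(O(\log^{F_{k+1}}(W/\epsilon))\big).$$
Here $d$ is the dimension, $W$ bounds the weights, and $F_{k+1}=1,2,3,5,8,\dots$ are the Fibonacci numbers. Assuming quasi-polynomial hardness of Learning with Errors, we also show that for every $k\ge2$ this is optimal, up to the constant in the $O(\cdot)$.

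## 1 Introduction

A single index model assumes that the mean of a response $y$ depends on the input $x$ through one linear predictor: $\mathbb E[y|x]=u(w\cdot x)$. Fitting $u$ and $w$ together is a non-convex problem. Nevertheless, the Isotron [KS09] and its successors GLM-tron and L-Isotron [KKKS11] learn the regression function in polynomial time when $u$ is monotone and Lipschitz. They need no assumption on the inputs or the noise beyond boundedness. As [KKKS11] emphasize, what makes the problem tractable is that the model for the conditional mean is correct.

How far does this phenomenon extend? The next models are *multi-index models*, in which the mean depends on $k$ linear predictors. With a piecewise linear link, they include max-affine regression and ReLU networks with $k$ units in the first layer. Statistically these models are easy, since a search over a cover needs only polynomially many examples. The question is computational.

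Under Gaussian inputs much is known (see for instance [CKM21, DDWZ26]). Under arbitrary inputs, the published guarantees we know of approximate the network by a polynomial and use the kernel of [SSS11], either with convex optimization [GKKT17] or with GLM-tron [GK19]. Their running time is exponential in $1/\epsilon$, even for a fixed number of ReLUs. In the other direction, the hardness results for improper learning in [DV21, Tie24] become superpolynomial only when the number of units grows.

We determine the complexity for every fixed $k$. With $L=\log(W/\epsilon)$, it is as follows.

| indices | 1 | 2 | 3 | 4 | 5 | $k$ |
|---|---|---|---|---|---|---|
| complexity | $e^{O(L)}$ | $e^{\Theta(L^2)}$ | $e^{\Theta(L^3)}$ | $e^{\Theta(L^5)}$ | $e^{\Theta(L^8)}$ | $e^{\Theta(L^{F_{k+1}})}$ |

The upper bounds are unconditional, and one algorithm attains all of them. The lower bounds rest on Learning with Errors (LWE). They hold for improper learners, and for targets with one hidden layer. In particular, the polynomial guarantee of [KKKS11] does not extend to two indices.

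Both bounds come from one question: how large must a polynomial be if its sign is to follow the sign of a piecewise linear function? The difficulty lies at the corners of the zero set. Suppose that near a corner the sign must be right for one coordinate down to $e^{-A}$, and for another down to $e^{-B}$. We show that the required size is $e^{\Theta(AB)}$, in the range of $A$ and $B$ that matters. A larger polynomial is in turn sensitive to smaller displacements in a new coordinate. Each new index therefore replaces the pair $(A,B)$ by $(B,AB)$. Starting from $(L,L)$, the exponents follow the Fibonacci recursion.

Several tools are borrowed. The algorithm is the K29 rule of Vovk, Takemura and Shafer [VTS05], and our contribution is its analysis. Calibration was used to learn single index models in [GGKS23]. Our sign polynomials build on Newman's approximation [New64], as used in [BRS95, KS08]. That corners obstruct sign representation is known from work on the intersection of two halfspaces [She13]. The reduction lifts LWE samples to Euclidean space with a random spacing and then adds polynomial features, as in [DKMR22] (see also [BRST21]).

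## 2 Setting

Examples $(x,y)$ are drawn i.i.d. from a distribution on $\mathbb B_d\times[0,1]$, where $\mathbb B_d$ is the Euclidean unit ball. We say that it follows a *$(k,M,W)$-model* if
$$\mathbb E[y|x]=f(x)=u\big(g(Ux)\big),$$
where

- $U\in\mathbb R^{k\times d}$ has operator norm at most 1;
- $g:\mathbb R^k\to\mathbb R$ is continuous, and at each point equals one of $M$ affine functions, whose coefficient vectors (intercept included) have norm at most $W$, with $W\ge1$;
- $u:\mathbb R\to[0,1]$ is non-decreasing and 1-Lipschitz.

All of $U$, $g$ and $u$ are unknown. The case $k=M=1$ contains the setting of [KKKS11]. A ReLU network with $s$ units, of any depth, has $M\le2^s$, and $k$ is the rank of its first layer.

The excess error of $h:\mathbb B_d\to[0,1]$ is
$$\mathcal E(h)=\mathbb E(h(x)-y)^2-\mathbb E(f(x)-y)^2=\mathbb E(h(x)-f(x))^2 .$$

We regard $k$ and $M$ as fixed, and $O(\cdot)$ hides constants that depend only on them. We write $a_+=\max(a,0)$, and $F_1=F_2=1$, $F_{j+2}=F_{j+1}+F_j$.

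## 3 The Algorithm

The Isotron updates a linear predictor and then refits the link. With several indices we instead maintain one function $S(x,p)$ of the input and a candidate prediction $p$, and we predict at a root of $S(x,\cdot)$. The update is perceptron-like, with the kernel
$$\mathcal K\big((x,p),(x',p')\big)=\frac{1+\min(p,p')}{1-x\cdot x'/2}.$$

> **Algorithm 1** (K29 with the kernel $\mathcal K$)
>
> **Input:** examples $(x_1,y_1),\dots,(x_m,y_m)$.
>
> **For** $t=1,\dots,m$:
> 1. $S^t(x,p):=\sum_{i<t}(y_i-p_i)\,\mathcal K((x,p),(x_i,p_i))$.
> 2. $h^t(x):=$ the least $p\in[0,1]$ with $S^t(x,p)\le0$, or $1$ if there is none.
> 3. $p_t:=h^t(x_t)$.
>
> **Output:** $h=\frac1m\sum_t h^t$.

The function $S^t(x,\cdot)$ is piecewise linear with knots $p_i$, so one scan finds its first root. Training, and each evaluation of $h$, take $O(m^2(d+\log m))$ arithmetic operations. The algorithm is not told $k$, $M$ or $W$.

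**Theorem 1.** *There is $C=C(k,M)$ such that the following holds for every $(k,M,W)$-model and all $\epsilon,\delta\in(0,1)$. If*
$$m\ge\exp\big(C\log^{F_{k+1}}(3W/\epsilon)\big)\log(2/\delta),$$
*then with probability at least $1-\delta$ the output of Algorithm 1 satisfies $\mathcal E(h)\le\epsilon$.*

The algorithm makes its residuals nearly orthogonal to every function of moderate norm in the kernel space. The proof shows that a large residual must correlate with some such function.

## 4 A Matching Lower Bound

An LWE sample with secret $s\in\mathbb Z^n$ is a pair $(a,\ a\cdot s+e \bmod q)$, with $a$ uniform in $\mathbb Z_q^n$. We take the errors $e$ and the coordinates of $s$ to be independent discrete Gaussians of width $4\sqrt n$.

**Assumption 1.** *Fix any constant $b\ge2$, and let $q$ be the least prime above $\exp(\log^b n)$. No circuits of size $\exp(\log^{O(1)}n)$ distinguish LWE samples from uniform ones with advantage $1/2$ for all large $n$.*

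Drawing the secret from the error distribution is equivalent to drawing it uniformly [ACPS09]. The assumption follows from the corresponding quantum hardness of approximating worst-case lattice problems within quasi-polynomial factors [Reg09, PRS17].

The hard link is a network with one hidden layer of $3(k-1)$ ReLUs:
$$\Gamma(z)=\sum_{j=1}^{k-1}\Big[(z_j)_++(1+z_j+z_{j+1})_+-(1+z_j)_+\Big].\tag{1}$$

**Theorem 2.** *Fix $k\ge2$. Under Assumption 1 there is $c=c(k)>0$ such that no algorithm does the following for all large $N$: whenever $d,W,1/\epsilon\le N$, it learns $(k,8^k,W)$-models to excess error $\epsilon$ with probability $2/3$, using time $\exp(\log^{O(1)}N)$ and at most*
$$\exp\big(c\log^{F_{k+1}}N\big)$$
*examples. This holds even if $y$ is binary and $\mathbb E[y|x]$ is a known affine function of $\Gamma(w_1\cdot x,\dots,w_k\cdot x)$.*

The learner may output any hypothesis that can be evaluated within its time bound. Since reading an example takes time, running time $\exp(c\log^{F_{k+1}}N)$ is also impossible. For $k=2$, the same bound holds for a weighted average of two generalized linear models (see the end of the appendix).

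## 5 Proofs

Apart from that of Section 2, notation is local to each subsection.

### 5.1 Proof of Theorem 1

Let $D=k+1$. For a polynomial $P$ on $\mathbb R^D$, let $\|P\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative, and it bounds $|P|$ on $\mathbb B_D$.

We first build a polynomial with prescribed signs on the cells of a hyperplane arrangement. Newman's approximation, applied directly, would give $\log\|Q\|=O(B^2)$ in the next lemma. We do better because, away from the corners, only one sign is hard to read, and that sign needs only a small advantage over guessing.

**Lemma 1.** *Let $\lambda_1,\dots,\lambda_n\in\mathbb R^D$ be pairwise non-parallel unit vectors, with $n\le M$. Let $\chi:\{\pm1\}^n\to\{\pm1\}$ and $1\le A\le B$. There is a polynomial $Q$ with $\log\|Q\|=O(AB+B^2/A)$ such that*
$$\chi(\operatorname{sgn}\lambda_1\cdot z,\dots,\operatorname{sgn}\lambda_n\cdot z)\,Q(z)\ge1$$
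*at every $z\in\mathbb B_D$ with the following two properties:*

- *$|\lambda_i\cdot z|\ge e^{-B}$ for all $i$;*
- *for all $i\ne j$, the projection of $z$ onto $\operatorname{span}(\lambda_i,\lambda_j)$ has length at least $e^{-A}$.*

*Proof.* Write $l_i=\lambda_i\cdot z$ and $\kappa=\lceil B/A\rceil$. Choose an integer $J=O(\kappa)$ with $3M2^{-J}\le e^{-\kappa}/4$. We need two facts.

First, for $\sigma\ge1$ let $N_\sigma(t)=\prod_{a=0}^{\lceil A\rceil+2}(t+e^{-\sigma a})^2$. Then
$$\frac{N_\sigma(-t)}{N_\sigma(t)}\le\frac{1-e^{-\sigma}}{1+e^{-\sigma}}\qquad\text{for }e^{-\sigma(A+2)}\le t\le1.\tag{2}$$
Indeed, every factor of the ratio is at most 1, and some $e^{-\sigma a}$ is within a factor $e^\sigma$ of $t$.

Second, for $i\ne j$ let $\theta$ be the length of the shorter of the vectors $\lambda_j\pm\lambda_i$, and let $b_{ij}$ be that vector divided by $\theta$. The two vectors are orthogonal, so the second property of $z$ gives $e^{-2A}\le2(l_i^2+l_j^2)/\theta^2$. Hence
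$$|l_j|\ge2|l_i|\ \Longrightarrow\ \operatorname{sgn}(b_{ij}\cdot z)=\operatorname{sgn}l_j\ \text{ and }\ |b_{ij}\cdot z|\ge\frac{|l_j|}{2\theta}\ge\frac{e^{-A}}4.\tag{3}$$

We now guess the signs of the $l_i$ by a random experiment. Each random choice picks an outcome with probability proportional to its weight, and each weight is a non-negative polynomial in $z$.

1. Pick a pivot $i$, with weight $\prod_{j\neq i}l_j^{2J}$. Except with probability $M4^{-J}$, we have $|l_j|\ge|l_i|/2$ for all $j$.
2. Declare each $j\ne i$ *large*, with weight $l_j^{2J}$, or *comparable*, with weight $(3l_i)^{2J}$. Except with probability $2^{-J}$ for each $j$, a large $j$ has $|l_j|\ge2|l_i|$ and a comparable $j$ has $|l_j|\le5|l_i|$.
3. For large $j$, guess $\operatorname{sgn}l_j=\pm1$ with weights $N_1(\pm b_{ij}\cdot z)^J$. If step 2 succeeded, this errs with probability at most $2^{-J}$, by (2) and (3).
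4. For comparable $j$, guess $\operatorname{sgn}(l_il_j)=\pm1$ with weights $(l_i\pm l_j)^{2J}$. If steps 1 and 2 succeeded, this errs with probability at most $(4/9)^J$.
5. Guess $\operatorname{sgn}l_i=\pm1$ with weights $N_\kappa(\pm l_i)$. By (2), this is right with probability at least $(1+e^{-\kappa})/2$.

These guesses determine a sign vector, which is entirely correct with probability at least $1/2+e^{-\kappa}/4$. So $\chi(\text{true signs})\cdot\mathbb E\chi(\text{guess})\ge e^{-\kappa}/2$.

Imagine making all $O(1)$ choices independently in advance, for every $i$ and $j$. Let $Q_0$ be the sum, over all joint outcomes, of $\chi(\text{guess})$ times the product of the weights. Then $Q_0$ is a polynomial, and it equals $\mathbb E\chi(\text{guess})$ times the product of the total weights of the choices.

The total weights in steps 1, 2 and 4 are at least $e^{-O(\kappa B)}$. Those in steps 3 and 5 are at least $e^{-O(\kappa A^2)}$, since $N_\sigma(|t|)\ge N_\sigma(0)$. Each weight is a product of $O(\kappa A)$ affine factors of norm $O(1)$, so $\|Q_0\|\le e^{O(\kappa A)}$. Multiplying $Q_0$ by $e^{O(\kappa B+\kappa A^2)}$ gives $Q$. ∎

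Lemma 1 needs margins, and an arbitrary distribution has none. The next lemma supplies them, one dimension at a time.

Let $\Omega=\{z\in\mathbb B_D:z_D>0\}$. Let $G:\Omega\to\mathbb R$ be continuous, and equal at each point to one of the linear forms $\ell_1,\dots,\ell_M$, each of norm at most 1. On any segment $G$ is piecewise linear, so $G$ is 1-Lipschitz. Also, $\operatorname{sgn}G$ is constant on any convex set on which every $\operatorname{sgn}\ell_i\in\{-1,0,1\}$ is constant, because by continuity it is locally constant there.

**Lemma 2.** *Let $(z,r)$ be random, with $z\in\Omega$, $z_D\ge1/2$, $rG(z)\ge0$ and $|r|\le|G(z)|$. Suppose $\mathbb E|r|\ge e^{-L}$, where $L\ge1$. Then some polynomial $P$ has $\mathbb E[rP(z)]\ge1$ and $\log\|P\|=O(L^{F_D})$.*

*Proof.* A *flat* is an intersection of kernels of some of the $\ell_i$. List the nonzero flats in order of non-decreasing dimension as $V_1,\dots,V_N=\mathbb R^D$, where $N\le2^M$. Put
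$$C=2N+2,\qquad T_0=L,\qquad T_j=C_jL^{F_{\dim V_j}}.$$
The constants $1=C_0<C_1<\dots<C_N$ are fixed in order. Each is sufficiently large in terms of its predecessors, $k$ and $M$, as specified below.

Define the measure $\nu(E)=\mathbb E[|r|\mathbf 1_{z\in E}]$ and the sets
$$S_j=\{z:\operatorname{dist}(z,V_i)\ge e^{-C^jT_i}\text{ for all }i<j\}.$$
Then $\nu(S_1)\ge e^{-T_0}$, and $S_{N+1}$ is empty. Let $j$ be the largest index with $\nu(S_j)\ge e^{-T_{j-1}}$. Write $V=V_j$ and $t=\dim V$, and set
$$S'=\{z:\operatorname{dist}(z,V_i)\ge e^{-C^{j+1}T_i}\text{ for all }i<j\},\qquad X=S_{j+1}\cup\{|G|\le e^{-T_j}\}.$$
We have $S_j\subseteq S'$ and $\nu(X)\le2e^{-T_j}$.

*The sign on $S'\setminus X$.* Take $z\in S'\setminus X$, and let $\bar z$ be its projection onto $V$. Since $z\notin S_{j+1}$, we have $\|z-\bar z\|<e^{-C^{j+1}T_j}$. Therefore $\bar z\in\Omega$, the values $G(z)$ and $G(\bar z)$ have the same nonzero sign, and
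$$\operatorname{dist}(\bar z,V_i)\ge\tfrac12e^{-C^{j+1}T_i}\qquad(i<j).\tag{4}$$

Let $\lambda_1,\dots,\lambda_n\in V$ be unit normals to the distinct hyperplanes of $V$ of the form $V\cap\ker\ell_i$. Then $\operatorname{sgn}G(\bar z)$ is a function of the signs of $\lambda_i\cdot\bar z=\lambda_i\cdot z$. We claim that there is a polynomial $Q$ with
$$\operatorname{sgn}G(z)\,Q(z)\ge1\ \text{ on }S'\setminus X,\qquad\log\|Q\|=O(L^{F_t}),\tag{5}$$
where the implied constant does not depend on $C_j$. There are three cases.

- If $t=1$, the sign of $G$ on $V\cap\Omega$ is constant, and we take $Q=\pm1$.
- If $t=2$, the hyperplanes cut the half-plane $V\cap\{z_D>0\}$ into consecutive sectors. Any assignment of signs to these sectors is realized by plus or minus a product of some of the $\lambda_i\cdot z$. Each factor has absolute value at least $e^{-O(L)}$ by (4), so we can rescale.
- If $t\ge3$, the hyperplanes are flats of dimension $t-1$, and their pairwise intersections are flats of dimension $t-2$. By (4), Lemma 1 applies with $A=C'L^{F_{t-2}}$ and $B=C'L^{F_{t-1}}$, where $C'=C^{j+2}C_{j-1}$. Then $AB=O(L^{F_t})$. Moreover $F_{t-1}\le2F_{t-2}$ gives $B\le A^2$, so $B^2/A\le AB$.

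*Suppressing the complement of $S'$.* Fix $\Lambda=O(L^{F_t})$, independently of $C_j$, to exceed both $C^jT_{j-1}+2$ and the bound on $\log\|Q\|$ in (5). Our requirement on $C_j$ is that $T_j\ge(4N+3)\Lambda$. Let $s_i=\lceil\Lambda/(C^jT_i)\rceil$, and define the polynomial
$$\omega(z)=\prod_{i<j}\big(e^{C^jT_i}\operatorname{dist}(z,V_i)\big)^{2s_i}.$$
It is non-negative, it is at least 1 on $S_j$, and $\log\|\omega\|=O(\Lambda)$.

Each factor is at most $e^{4\Lambda}$ on $\mathbb B_D$, so $|\omega Q|\le e^{(4N+1)\Lambda}$ there. Outside $S'$ some factor is at most $e^{-2(C-1)\Lambda}$, so $|\omega Q|\le e^{-\Lambda}$. On $S'\setminus X$ we have $r\omega Q\ge|r|\omega$. Altogether,
$$\mathbb E[r\omega Q]\ge\nu(S_j)-\nu(X)\big(1+e^{(4N+1)\Lambda}\big)-e^{-\Lambda}\ge e^{-T_{j-1}}-2e^{-\Lambda}\ge\tfrac12e^{-T_{j-1}}.$$
Take $P=2e^{T_{j-1}}\omega Q$. ∎

We can now prove the theorem. Let $\Phi$ be the feature map of $\mathcal K$, so that $\|\Phi\|\le2$. In the kernel space,
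$$S^{t+1}=S^t+(y_t-p_t)\Phi(x_t,p_t).$$
The choice of $p_t$ ensures that $(y_t-p_t)S^t(x_t,p_t)\le0$. Hence $\|S^{m+1}\|^2\le4m$.

Let $\pi$ be the law of $(x,p)$, where $x$ is a fresh input, $t$ is uniform in $\{1,\dots,m\}$, and $p=h^t(x)$. Put
$$\Psi=\mathbb E_\pi[(f(x)-p)\Phi(x,p)].$$
Then $S^{m+1}-m\Psi$ is a sum of $m$ martingale differences of norm at most 4. In a Hilbert space, such a sum exceeds $a$ in norm with probability at most $2e^{-a^2/(32m)}$ [Pin94]. So with probability at least $1-\delta$,
$$\|\Psi\|=O\big(\sqrt{\log(2/\delta)/m}\big).\tag{6}$$

Suppose that $\mathcal E(h)>\epsilon$. By Jensen's inequality, $\mathbb E_\pi|f-p|\ge\mathbb E_\pi(f-p)^2>\epsilon$. Let $L=\log(20W/\epsilon)$. Let $H=\exp(O(L^{F_D}))$ be the bound on $\|P\|$ in Lemma 2, taken to be at least $e^L$, and let $\theta=1/\lceil2H\rceil$.

We first localize in $p$. The functions $\phi_j(p)=(1-|p/\theta-j|)_+$, for $0\le j\le1/\theta$, sum to 1 on $[0,1]$. Put
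$$a_j=\mathbb E_\pi\phi_j(p),\qquad b_j=\mathbb E_\pi\big[\phi_j(p)\,|f-j\theta|\big].$$
Since $\sum_jb_j\ge\epsilon-\theta\ge3\epsilon/4$, some $j$ has $b_j\ge\frac\epsilon4(a_j+\theta)$. For this $j$ we have $a_j\ge\epsilon\theta/4$. Let $\mathbb E'$ denote expectation under $\pi$ reweighted by $\phi_j(p)/a_j$, and define
$$z=(Ux,1)/\sqrt2,\qquad r=(f(x)-j\theta)/(5W).$$
Then $\mathbb E'|r|\ge e^{-L}$.

There is a polynomial $P$ with $\|P\|\le H$ and $\mathbb E'[rP(z)]\ge1$. If $j\theta\notin u([-2W,2W])$, then $r$ has constant sign and we take $P=\pm e^L$. Otherwise choose $v\in[-2W,2W]$ with $u(v)=j\theta$, and let
$$G(z)=z_D\big(g(z_1/z_D,\dots,z_k/z_D)-v\big)/(3W).$$
Because $u$ is non-decreasing and 1-Lipschitz, $rG(z)\ge0$ and $|r|\le|G(z)|$. So Lemma 2 provides $P$.

Since $|p-j\theta|\le\theta$ on the support of $\phi_j$,
$$\mathbb E_\pi\big[(f-p)\,\phi_j(p)P(z)\big]\ge a_j(1-\theta H)\ge\epsilon\theta/8.\tag{7}$$

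It remains to bound the kernel norm of the test function. For the kernel $\sum_{i\ge0}2^{-i}(x\cdot x')^i$, a product of $i$ linear forms of norm at most 1 has norm at most $2^{i/2}$. So every monomial in $z$ has norm at most 1. For the kernel $1+\min(p,p')$, the squared norm of $\phi_j$ is $\phi_j(0)^2+\int_0^1(\phi_j')^2\le3/\theta$. Thus $\phi_j(p)P(z)$ has norm at most $H\sqrt{3/\theta}$ for $\mathcal K$.

By (7), $\|\Psi\|\ge\exp(-O(L^{F_{k+1}}))$. This contradicts (6) for the stated $m$. ∎

### 5.2 Proof of Theorem 2

We first show that Lemma 2 cannot be improved for the link $\Gamma$. The starting point is that, on a logarithmic scale, a polynomial in one variable is close to a piecewise linear function with integer slopes.

**Lemma 3.** *Let $Q$ be a complex polynomial of degree at most $r$, and let $T\ge2$ satisfy $re^{-T}\le1/10$. Suppose that $|Q(w)|\le e^R$ for $|w|\le e^{-T}$, and that $|Q(w_0)|\ge1$ for some $|w_0|\le e^{-5T}$. Then there are functions $\phi$ and $\Delta$ on $[3T,4T]$ such that:*

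1. *$\phi$ is piecewise linear, with integer slopes and at most $2R/T$ breakpoints, and $\phi\ge\log|Q(w_0)|-1$.*
2. *$\big|\log|Q(\pm e^{-s})|-\phi(s)\big|\le\Delta(s)$, and the average of $\Delta$ is at most $1+7R/T^2$.*
3. *If $Q$ is real, then for almost every $s$, the slope $\phi'(s)$ is odd exactly when $Q(e^{-s})Q(-e^{-s})<0$.*

*Proof.* Let $Z$ be the multiset of zeros of modulus at most $e^{-2T}$. Divide $Q$ by the Blaschke factors of these zeros for the disc $|w|\le e^{-T}$. Each factor has modulus at most $e^{-T/2}$ at $w_0$. The maximum principle then gives $1\le e^{R-|Z|T/2}$, so $|Z|\le2R/T$.

Write $Q(w)=c\prod_{\zeta\in Z}(w-\zeta)\prod_{\zeta\notin Z}(1-w/\zeta)$. For $|w|\le e^{-3T}$, the logarithm of the modulus of the last product lies in $[-1/5,1/5]$. Define
$$\phi(s)=\log|c|+\sum_{\zeta\in Z}\log\max(e^{-s},|\zeta|),\qquad\Delta(s)=1+\sum_{\zeta\in Z\setminus\{0\}}\omega(s+\log|\zeta|),$$
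where $\omega(v)=-\log(1-e^{-|v|})$.

Part 1 follows from $|w_0-\zeta|\le(1+e^{-T})\max(e^{-s},|\zeta|)$. Part 2 follows from $\big|\log|1-w|\big|\le-\log(1-|w|)$ for $|w|<1$, together with $\int_{\mathbb R}\omega=\pi^2/3$. For part 3, note that $-\phi'(s)$ counts the zeros of modulus less than $e^{-s}$, and that non-real zeros come in conjugate pairs. ∎

The next lemma is the converse of Lemma 1.

**Lemma 4.** *Let $G(a,b)$ be $a_++b$ or $a_++b+b_+$. Let $Q(a,b)$ be a real polynomial of degree at most $r$ with $GQ\ge-1$ on $[-\frac12,\frac12]^2$. Suppose that $A\ge100$, $B\ge100A$ and $re^{-A}\le1/10$, and that $|Q(a_0,0)|\ge e^{10B}$ for some complex $a_0$ with $|a_0|\le e^{-5A}$. Then*
$$|Q(a,b)|>e^{AB/100}\quad\text{for some complex }a,b\text{ with }|a|\le e^{-A},\ |b|\le e^{-B}.$$

*Proof.* Suppose not. Put $R=AB/100$ and $\kappa=B/A$. We write $a=e^{-s}$ with $s\in[3A,4A]$, and $b=e^{-t}$ with $t\in[3B,4B]$. We apply Lemma 3 to restrictions of $Q$ in two ways.

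- In the first variable we take $T=A$. The average of $\Delta$ is then at most $0.08\kappa$.
- In the second variable we take $T=B$ and $w_0=0$. There are then at most $A/50$ breakpoints, and the average of $\Delta$ is at most 2. In particular $\Delta\le B$ outside a set of measure 2.

First apply the lemma to $Q(\cdot,0)$. For at least three quarters of all $s$ we have $\Delta(s)\le0.32\kappa\le B$, and so
$$|Q(\pm a,0)|\ge e^{8B}.\tag{8}$$

Next apply it to $Q(a_0,\cdot)$. This gives $|Q(a_0,b)|\ge1$ for all $t$ in a set $I$ of measure at least $B-2$. For each $t\in I$ we may therefore apply it to $Q(\cdot,b)$. Part 2 shows that $\big|\log|Q(a,b)/Q(-a,b)|\big|$ has average at most $0.16\kappa$ over $s$. Hence, for at least three quarters of all $s$,
$$\int_I\Big|\log\Big|\frac{Q(a,b)}{Q(-a,b)}\Big|\Big|\,dt\le0.64\,\kappa B.\tag{9}$$

Fix an $s$ that satisfies both (8) and (9). Apply the lemma to $Q(\pm a,\cdot)$, obtaining $\phi_\pm$ and $\Delta_\pm$, and let $\psi=\phi_+-\phi_-$. By (9),
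$$\int_I|\psi|\le0.64\kappa B+4B\le0.68\kappa B.$$
So there is a set $I'\subseteq I$, of measure at least $B-6-B/4\ge B/2$, on which $\Delta_\pm\le B$ and $|\psi|\le3\kappa$.

For $t\in I'$, all four values $|Q(\pm a,\pm b)|$ are at least $e^{6B}$. Since $b\le a/2$, the function $G$ is negative at $(-a,-b)$ and positive at the other three points, with $|G|\ge b\ge e^{-4B}$ at each. The condition $GQ\ge-1$ therefore forces $Q$ to have the same four signs as $G$. By part 3, $\phi_+'$ is even and $\phi_-'$ is odd. Thus $|\psi'|\ge1$ almost everywhere on $I'$.

The function $\psi$ has at most $A/25+1\le A/20$ linear pieces. A piece with $|\psi'|\ge1$ satisfies $|\psi|\le3\kappa$ on a length of at most $6\kappa$. So $I'$ has measure at most $6\kappa A/20=0.3B$, a contradiction. ∎

We now chain the $k-1$ corners of $\Gamma$. From here on $n$ is large, $L=\log n$ and $r=\lceil L^{F_{k+1}}\rceil$. Note that $|\Gamma|\le2kn$ on $[-n,n]^k$.

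**Lemma 5.** *There are $c_0=c_0(k)\in(0,1)$ and a distribution $\mu$ on $[-n,n]^k$, with at most $(r+1)^k+2$ atoms, such that*
$$\mathbb E_\mu\Gamma^2\ge n^{-4},\qquad\big|\mathbb E_\mu[\Gamma(z)(z/n)^\alpha]\big|\le e^{-c_0r}\quad\text{for all multi-indices with }|\alpha|\le r.$$

*Proof.* By Carathéodory's theorem we may ignore the number of atoms. Suppose that no such $\mu$ exists. Let $\mathcal P$ be the set of polynomials $\sum_{|\alpha|\le r}p_\alpha(z/n)^\alpha$ with
$$\sum_\alpha|p_\alpha|\le H:=n^4(2kn)^2e^{c_0r}.$$
For every $\mu$, either $P=0$ or a multiple of one monomial is a member of $\mathcal P$ with $\mathbb E_\mu[\Gamma P-n^4\Gamma^2]\ge-1$. By the minimax theorem, a single $P\in\mathcal P$ satisfies
$$\Gamma P\ge n^4\Gamma^2-1\quad\text{on }[-n,n]^k.\tag{10}$$

Let $c_1=1$ and $c_{j+1}=c_j^2/10^7$. We claim that for each $j=1,\dots,k$ there are real $z_1,\dots,z_{j-1}\in[-n,-2]$ and a complex $a_0$ with
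$$|a_0|\le\exp(-c_jL^{F_j}),\qquad|P(z_1,\dots,z_{j-1},a_0,0,\dots,0)|\ge\exp(c_jL^{F_{j+1}}).\tag{11}$$

For $j=1$ take $a_0=1/n$. There $\Gamma=1/n$, so (10) gives $P\ge n^3-n\ge e^L$.

Assume (11) for some $j<k$. For real $|a|,|b|\le1/2$, definition (1) gives
$$\Gamma(z_1,\dots,z_{j-1},a,b,0,\dots,0)=a_++b+b_+,$$
with the last term absent when $j=k-1$. So Lemma 4 applies to the corresponding restriction of $P$, with
$$A=c_jL^{F_j}/1000,\qquad B=c_jL^{F_{j+1}}/10.$$
It gives complex $a_1,b_1$, with $|a_1|\le1$ and $|b_1|\le e^{-B}$, at which the restriction has modulus above $\exp(c_j^2L^{F_{j+2}}/10^6)$.

We now move $a_1$ into $[-n,-2]$. By A. Markov's inequality, differentiating a polynomial of degree at most $r$ multiplies its maximum modulus on this interval by at most $2r^2/(n-2)$. Taylor expansion at $-2$ then bounds its modulus at $a_1$ by $\exp(6r^2/(n-2))\le2$ times that maximum. So we may replace $a_1$ by a real $z_j\in[-n,-2]$, losing a factor of 2. This proves (11) for $j+1$, with $a_0=b_1$.

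Finally, $|P|\le H$ at every complex point whose coordinates have modulus at most $n$. With $c_0=c_k/2$ this contradicts (11) for $j=k$, because $F_{k+1}\ge2$. ∎

The last ingredient hides $\mu$ inside LWE samples. Its proof is given in the appendix.

**Proposition 1.** *Let $q\ge e^{2r}$. There is a randomized circuit of size $\mathrm{poly}(n,\log q)$ that turns $k+1$ samples into an example $(x,y)\in\mathbb B_d\times\{0,1\}$, with $d=O(n^2)$. The law of the example is within total variation distance $e^{-c_0r/2}$ of a distribution with the following properties.*

1. *If the samples are uniform, $y$ is a fair coin independent of $x$.*
2. *If they are LWE samples with a fixed secret satisfying $\|s\|_\infty\le n$, then*
$$\mathbb E[y|x]=f(x)=\frac12+\frac{\Gamma(w_1\cdot x,\dots,w_k\cdot x)}{8kn},$$
*where $\|w_j\|\le n^C$ and $\mathbb E(f-\frac12)^2\ge n^{-C}$, for a constant $C=C(k)$.*

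To prove Theorem 2, suppose that such a learner exists, and use Assumption 1 with $b=F_{k+1}+1$. With probability $1-o(1)$ the secret has $\|s\|_\infty\le n$. The distribution in part 2 is then a $(k,8^k,n^{O(1)})$-model, in which $u$ clips to $[0,1]$.

Run the learner on examples from Proposition 1, with $\epsilon=n^{-C}/4$ and $N=n^{O(1)}$. Clip its output $h$ to $[0,1]$. Then use $n^{O(1)}$ fresh examples to estimate
$$\mathbb E\big[(y-\tfrac12)^2-(y-h(x))^2\big].$$
If $c$ is small enough, the total number of examples is $o(e^{c_0r/2})$, so the total variation errors sum to $o(1)$. For uniform samples the displayed quantity is at most 0. For LWE samples it equals $\mathbb E(f-\frac12)^2-\mathcal E(h)$, which is at least $\frac34n^{-C}$ with probability $2/3-o(1)$. We have distinguished the two cases with advantage $2/3-o(1)$, contrary to Assumption 1. ∎

## Appendix: Proof of Proposition 1

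LWE samples let us prescribe a hidden linear image of the input, but only modulo a lattice. We plant a small copy of $\mu$ at the origin and choose the lattice at random. The unwanted copies at the other lattice points are then smeared out. By the moment bounds of Lemma 5, their labels become almost unbiased.

**Parameters.** Let $D=k+1$, and index the coordinates of $\mathbb R^D$ by $0,\dots,k$. Put
$$\gamma=\Gamma/(8kn),\qquad\beta=n^{-4},\qquad\eta=\beta^{k+2},\qquad\rho=\eta/n^2,\qquad\zeta=e^{-r}.$$
Let $B_0$ be the $D\times D$ identity matrix with row 0 replaced by $(1,\beta,\dots,\beta^k)$. Let $B=B_0+E$, where the entries of $E$ are independent, and each is a sum of $2r$ independent uniform variables on $[-\frac\eta{2r},\frac\eta{2r}]$.

By considering the first nonzero coordinate of $K$, we see that
$$|(BK)_0|\ge\beta^k/2\qquad\text{for all }K\in\mathbb Z^D\text{ with }0<\|K\|_\infty\le4n^3.\tag{12}$$
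Also $\|B^{-1}-I\|_{\infty\to\infty}=O(\beta)$ and $(\det B)^n=1+o(1)$.

**The sampler.** Let $\mathcal X=[-n,n]^{D\times(n+1)}$.

1. Draw $z\sim\mu$, and draw $y\in\{0,1\}$ with mean $\frac12+\gamma(z)$. Let $v$ be $(0,\rho z)$ plus a uniform vector in $[-\zeta,\zeta]^D$. Draw $B$.
2. Stack the $D$ samples as rows. Add an independent uniform $[0,1)$ variable to each entry, and divide by $q$. Call the result $[Y',b]$, where $b$ is the last column. Put $Y=[Y',\ B^{-1}v-b]\bmod1$.
3. Let $Z$ have independent uniform entries in $\{-n-1,\dots,n\}$, and put $X=B(Y+Z)$.
4. If $X\in\mathcal X$, accept with probability $(\det B)^n/2$. If there is no acceptance, reset $X=0$ and redraw $y$ as a fair coin.
5. Output $x=(X,X\otimes X)/n^4\in\mathbb B_d$ and $y$.

**Uniform samples.** Here $Y$ is uniform and independent of $(v,y,B)$. So on acceptance, $y$ is independent of $X$ and has mean $\frac12+\mathbb E_\mu\gamma$. Lemma 5 with $\alpha=0$ gives part 1.

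**LWE samples.** Let $\bar s=(s,1)$. Then $Y\bar s=B^{-1}v+e'\pmod1$, where $e'$ comes from the LWE errors and the uniform variables in step 2. Except with probability $e^{-\Omega(n)}$, we have $\|e'\|_\infty\le2n^2/q$.

Condition on all randomness in steps 1 and 2 except the uniform part of $v$. Shifting that part by $Be'$ changes its law by $O(n^2/(q\zeta))=O(n^2e^{-r})$ in total variation. At this cost we may assume that $e'=0$.

Let $\psi_y(v)$ be the joint density of $(v,y)$. Given $B$, the joint density of $(Y,y)$ is now
$$\det B\sum_{K\in\mathbb Z^D}\psi_y(BY\bar s-BK).$$
This is periodic in $Y$, because $\bar s$ is integral. The range of $Y+Z$ contains $B^{-1}\mathcal X$, and multiplication by $B$ has Jacobian $(\det B)^{n+1}$. Step 4 cancels the remaining powers of $\det B$. So the accepted part of the law of $(X,y)$ has density
$$a_n\sum_{K\in\mathbb Z^D}\mathbb E_B\,\psi_y(\xi-BK),\qquad\xi:=X\bar s,\tag{13}$$
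relative to the uniform distribution on $\mathcal X$. Here $a_n=\frac12\big(\frac n{n+1}\big)^{D(n+1)}=\Theta(1)$.

On $\mathcal X$ we have $\|\xi\|_\infty\le2n^3$, so only terms with $\|K\|_\infty\le4n^3$ contribute. For uniform $X$, the coordinates of $\xi$ are independent. Each has a symmetric log-concave density, which is bounded by $1/(2n)$ because the last entry of $\bar s$ is 1. At least half of its mass therefore lies outside $[-1,1]$, so the density is at least $1/(8n^3)$ on $[-1,1]$.

**The target.** Let $H=64n^3/(\rho\beta^{2k})$, and define $w_1,\dots,w_k$ by
$$w_j\cdot x=\xi_j/\rho-H\xi_0^2 .$$
These expressions are linear in $x$, with $\|w_j\|\le n^{O(1)}$. Let $f=\frac12+\gamma(w_1\cdot x,\dots,w_k\cdot x)$.

We keep the marginal of $x$ and replace the conditional mean of $y$ by $f$. This changes the law by $\mathbb E\big|\mathbb E[y|x]-f(x)\big|$ in total variation. The atom at $X=0$ contributes nothing, since $\Gamma(0)=0$. We bound the terms of (13) separately.

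*The term $K=0$.* Here $\xi$ is within $\zeta$ of $(0,\rho z)$ in each coordinate, so $f$ is within $n^{O(1)}\zeta$ of $\frac12+\gamma(z)$. The contribution is at most $n^{O(1)}\zeta$. This term also gives
$$\mathbb E(f-\tfrac12)^2\ge a_n(8n^3)^{-D}\big(\mathbb E_\mu\gamma^2-n^{O(1)}\zeta\big)\ge n^{-O(1)}.$$

*The terms $K\ne0$.* By (12), $|\xi_0|\ge\beta^k/4$. So every $w_j\cdot x$ is at most $-2$, and $f=\frac12$ by (1). The contribution is therefore at most the $L^1$ norm of $\frac12\mathbb E_B(\psi_1-\psi_0)(\cdot-BK)$.

Choose $i$ with $K_i\ne0$, and let $\varphi$ be the density of $K_i$ times column $i$ of $E$. The function just named is an average of translates of
$$\mathbb E_\mu\big[\gamma(z)\,\varphi(\cdot-(0,\rho z))\big].$$
Letting each derivative fall on a different uniform factor of the convolution shows that $\|\partial^\alpha\varphi\|_1\le(2r/\eta)^{|\alpha|}$ for $|\alpha|\le r$. Since $\rho z=(\eta/n)(z/n)$, Taylor's formula and Lemma 5 bound the $L^1$ norm by
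$$\sum_{|\alpha|<r}\frac{(2r/n)^{|\alpha|}}{\alpha!}\big|\mathbb E_\mu[\gamma(z)(z/n)^\alpha]\big|+(2kr/n)^r\le3e^{-c_0r}.$$

There are $n^{O(1)}$ values of $K$, so all the errors sum to $n^{O(1)}e^{-c_0r}$. This proves part 2.

**Precision.** The atoms and weights of $\mu$ are hard-wired into the circuit. Round $X$ toward zero to a multiple of $2^{-2r}$ before forming $x$. This changes $f$ by at most $n^{O(1)}e^{-r}$. Carrying out the other steps with $\mathrm{poly}(r,\log q)$ bits changes the law of the output by at most $e^{-r}$. The total error remains below $e^{-c_0r/2}$. ∎

**Two generalized linear models.** For $k=2$, the proof of Lemma 5 applies unchanged to $\Gamma(z)=(z_1)_++z_2$. Run the sampler with $\gamma=\Gamma/(6n)$, and with base rate $\frac13$ in place of $\frac12$. With $u$ the function that clips to $[0,1]$, take
$$f=\tfrac23\,u\Big(\tfrac12+\frac{\xi_2}{4n\rho}-H\xi_0^2\Big)+\tfrac13\,u\Big(\frac{\xi_1}{2n\rho}+H\xi_0^2\Big).$$
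This equals $\frac13+\gamma(z)$ at $\xi=(0,\rho z)$, and it equals $\frac13$ on the terms $K\ne0$. The same argument therefore applies. Together with Theorem 1, it shows that under Assumption 1, learning a weighted average of two generalized linear models with this link has complexity $(W/\epsilon)^{\Theta(\log(W/\epsilon))}$.
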